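# Tax savings in the sequential Clarke mechanism and projective planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt and Estévez-Fernández showed that in the sequential Clarke mechanism the players have dominant strategies that lower each other's taxes. We determine how far this can go when $n\ge 3$ players with values in $[0,1]$ choose one of $m\ge2$ projects and the efficient project is unique. In the worst case the fraction of the total tax that such strategies can save is $\Theta(1/n+1/\sqrt m)$, whether the order of the players is random or chosen with knowledge of their types. For a random order we give an explicit guarantee which, for $m\ge4$ and $n\to\infty$, is sharp if and only if there is a projective plane with $m-1$ points.

## 1 Introduction

### 1.1 Motivation

The taxes collected by the Clarke mechanism are lost to the players. Apt and Estévez-Fernández (2007) observed that part of this loss can be avoided when types are announced one after another. A player who already knows which project will win can exaggerate his support for it. His own utility does not change, and the other players may pay less.

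It is natural to ask how much of the loss can be avoided in this way, and whether better strategies or a better order could remove the rest. Consider five players who choose among three projects.

| player | values | simultaneous tax | tax if A is last | tax if B is last |
|---|---|---|---|---|
| A | $(0,\,0,\,1)$ | 0.96 | 0.96 | 0.22 |
| B | $(0,\,1,\,0.26)$ | 0.22 | 0.22 | 0.22 |
| C | $(0,\,1,\,0.26)$ | 0.22 | 0.22 | 0 |
| D | $(1,\,0,\,0.26)$ | 0.22 | 0.22 | 0 |
| E | $(1,\,0,\,0.26)$ | 0.22 | 0.22 | 0 |

*Table 1: Project 3 takes place. In sequential play the last player announces $(0,0,1)$.*

If A is last, nothing is saved. If B is last, he helps everybody else. Still, A continues to pay, because A and B together are decisive against project 1. The cases of C, D and E are symmetric, so every order leaves some tax.

Thus a tax survives when its payer and the last player dislike a common project. With more projects one can arrange that every two players dislike a common project, although each project is disliked by few of them. Projective planes do this most economically.

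### 1.2 Limits of the sequential Clarke mechanism

We study $n$ players who choose one of $m$ projects. Throughout, all values lie in $[0,1]$ and the efficient project is unique. Dominance is meant in the sense of Apt and Estévez-Fernández (2007), so the announcements of later players are held fixed.

Let $\mathrm{sav}(n,m)$ be the worst-case fraction of the total Clarke tax that dominant strategies can save, in expectation over a uniformly random order. Let $\mathrm{sav}^*(n,m)$ be the same quantity when the best order is chosen for each joint type. Define $\kappa\ge1$ and $\sigma_m$ by
$$
\kappa^2-\kappa+1=m-1,\qquad \sigma_m:=\frac{\kappa}{\kappa^2+1}. \tag{1}
$$
So $\sigma_m=(1+o(1))/\sqrt m$. We prove the following.

* For all $n\ge3$ and $m\ge2$,
$$
\frac13\Big(\frac1n+\frac1{\sqrt m}\Big)\le \mathrm{sav}(n,m)\le \mathrm{sav}^*(n,m)\le 4\Big(\frac1n+\frac1{\sqrt m}\Big).
$$
If first $n$ and then $m$ tends to infinity, both quantities are $(1+o(1))/\sqrt m$ (Theorem 7.2).

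* Always $\mathrm{sav}(n,m)\ge\sigma_m-1/n$. For $m\ge4$ we have $\mathrm{sav}(n,m)\to\sigma_m$ as $n\to\infty$ if and only if a projective plane with $m-1$ points exists, the triangle included (Theorems 5.2 and 6.2).

* For every $m$, the worst-case expected tax per player in a random order converges, as $n\to\infty$, to the value of a finite-dimensional extremal problem. This value is $1/4$ for $m=2$ and $2/7$ for $m=3$. For $m\ge4$ it is at most $(1-\sigma_m)^2$, again with equality exactly when the plane exists (Theorems 4.2 and 6.1).

The guarantees are achieved by the strategies of Apt and Estévez-Fernández. The limitations hold for all dominant strategies, and in all VCG mechanisms that never pay a player. When $m\ge3$ and no plane with $m-1$ points exists, we bound the savings but do not determine their exact limit.

### 1.3 Related work

Our decision problem is that of Apt and Estévez-Fernández (2007, Section 9), with a common bound on all values. They prove that their strategy is dominant. They also prove that, whenever it departs from truth-telling, it minimizes the taxes of the others among the announcements that preserve the decision. The savings themselves are computed only in examples.

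The closest later work is Apt and Estévez-Fernández (2009), where dominant strategies are renamed *optimal*. For a single public project they find optimal strategies that maximize the social welfare, and they show that some order always removes all taxes. Section 7 shows that the latter result has no analogue for three or more projects. Apt and Markakis (2008) find welfare maximizing optimal strategies in two single item auctions. We know of no earlier bounds on the fraction of the tax that sequential play saves when choosing among projects.

A different approach keeps the play simultaneous and redistributes the taxes. See Cavallo (2006), Guo, Markakis, Apt and Conitzer (2013), and the asymptotically optimal mechanism of Guo (2026) for a single project.

It is classical that projective planes are extremal among intersecting families of small maximum degree, see Füredi (1981, 1988) and Frankl and Füredi (1986). We need a version for families in which only some pairs intersect, and prove it by a weighted form of the pair counting familiar from Reiman (1958). We also use the systematic sampling of Madow (1949) and an eigenvalue estimate that appears in Wilf (1967).

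### 1.4 Plan of the paper

Section 2 recalls the sequential Clarke mechanism. In Section 3 we compute the least taxes that dominant strategies can achieve in a given order. Section 4 contains an inequality for random sets, which we use in Section 5 to bound the taxes in a random order. The last two sections give the matching examples, first for a random order and then for all orders at once.

## 2 Preliminaries

There are $n\ge2$ players and $m\ge2$ projects. The ***type*** of player $i$ is a vector $\theta_i\in[0,1]^m$, where $\theta_{ik}$ is his value for project $k$. We write $e_k$ for the $k$th unit vector and $x^+$ for $\max(x,0)$.

A project $k$ is ***efficient*** for the joint type $\theta$ if it maximizes $\sum_i\theta_{ik}$. We call $\theta$ ***regular*** if only one project is efficient for it. Fix a decision rule $f$ that always selects an efficient project, with ties resolved in an arbitrary fixed way.

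In a ***VCG mechanism***, when $\theta'$ is announced, player $j$ receives the transfer
$$
t_j(\theta'):=\sum_{i\ne j}\theta'_{i,f(\theta')}+h_j(\theta'_{-j}),
$$
where $h_j$ is an arbitrary function. His utility is $\theta_{j,f(\theta')}+t_j(\theta')$. The ***Clarke mechanism*** uses $h_j(\theta'_{-j}):=-\max_k\sum_{i\ne j}\theta'_{ik}$, so that player $j$ pays the ***tax***
$$
|t_j(\theta')|=\max_k\sum_{i\ne j}\big(\theta'_{ik}-\theta'_{i,f(\theta')}\big). \tag{2}
$$

In the ***sequential*** mechanism the players announce their types publicly in some order, say $1,\dots,n$. A ***strategy*** $s_i$ maps the earlier announcements and the type of player $i$ to his announcement. It is ***dominant*** if for every $\theta$ the announcement $s_i(\theta_1,\dots,\theta_i)$ maximizes the utility of player $i$ when his type is $\theta_i$ and the others announce $\theta_{-i}$.

Up to the term $h_i(\theta_{-i})$, this utility is the total value under $\theta$ of the selected project. Truth-telling maximizes it. Hence $s_i$ is dominant if and only if
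$$
f(s_i(\theta_1,\dots,\theta_i),\theta_{-i})\ \text{ is efficient for }\theta,\quad\text{for all }\theta. \tag{3}
$$
We allow the strategies to depend on the order.

**Note 2.1.** *A VCG mechanism whose transfers are never positive has the same dominant strategies as the Clarke mechanism, and always charges each player at least his Clarke tax.*

Indeed, (3) does not involve $h_i$, and taking $\theta'_j=0$ gives $h_j(\theta'_{-j})\le-\max_k\sum_{i\ne j}\theta'_{ik}$. So our lower bounds on taxes extend to all such mechanisms. From now on we consider only the Clarke mechanism.

By renumbering the projects we may assume that project $m$ is efficient. Let $\mathcal P_n$ be the set of joint types of $n$ players with this property. Put $M:=m-1$. The index $l$ will always range over the ***rivals*** $1,\dots,M$. For $\theta\in\mathcal P_n$ let
$$
\delta_{il}:=\theta_{im}-\theta_{il}\in[-1,1],\qquad g_l:=\sum_i\delta_{il}\ge0.
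$$
We call $g_l$ the ***margin*** of rival $l$. Further, let
$$
T_j:=\max_l(\delta_{jl}-g_l)^+,\qquad
R_{ij}:=\begin{cases}\max_l(\delta_{il}+\delta_{jl}-g_l-1)^+&\text{if } i\ne j,\\ T_j&\text{if } i=j,\end{cases}
$$
and
$$
T:=\sum_jT_j,\qquad S_i:=\sum_jR_{ij},\qquad S:=\frac1n\sum_iS_i .
$$
These are continuous convex functions of $\theta$, and
$$
R_{ij}=R_{ji}\le\min(T_i,T_j)\le1. \tag{4}
$$
For regular $\theta$, formula (2) shows that $T_j$ is the tax of player $j$ under truth-telling.

The regular joint types are dense in $\mathcal P_n$, since each $\theta_i$ can be replaced by $(1-\varepsilon)\theta_i+\varepsilon e_m$. So when taking suprema and infima of the above quantities, or of their ratios to $T>0$, we may use all of $\mathcal P_n$.

## 3 Dominant strategies and the last player

In our setting the strategy of Apt and Estévez-Fernández (2007, Theorem 9.1) is
$$
s^*_i(\theta_1,\dots,\theta_i):=\begin{cases}e_k&\text{if }\sum_{j\le i}\theta_{jk}>\sum_{j\le i}\theta_{jk'}+n-i\ \text{ for all }k'\ne k,\\ \theta_i&\text{if there is no such }k.\end{cases}
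$$
It satisfies (3). Indeed, in the first case $k$ is the only efficient project whatever the later players announce, both with $\theta_i$ and with $e_k$.

Dominant strategies have more freedom than this. For instance, a player may misreport his value for a project that can no longer win. The next lemma shows that this freedom does not help, and that only the identity of the last player matters.

**Lemma 3.1.** *Let $\theta\in\mathcal P_n$ be regular, and consider an order in which player $i$ is last.*

*(i) If all players follow $s^*$, then each player $j$ pays at most $R_{ij}$.*

*(ii) If all players follow dominant strategies, then each player $j$ pays at least $R_{ij}$.*

**Proof.** Let the order be $1,\dots,n$. Denote the announcements by $\theta'$ and put $\delta'_{il}:=\theta'_{im}-\theta'_{il}$.

(i) Replace the true types by the announced ones, one player at a time. Suppose that before the move of player $i$ project $m$ is the only efficient one. If the first case of $s_i^*$ applies, then $k=m$. So player $i$ announces $\theta_i$ or $e_m$. Hence $\delta'_{il}\ge\delta_{il}$ for all $l$, and $m$ remains the only efficient project.

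It follows that the first case applies to player $n$, so $\delta'_{nl}=1$ for all $l$. By (2) player $j$ pays $\max_l\big(-\sum_{i\ne j}\delta'_{il}\big)^+$, which is at most $R_{nj}$.

(ii) For $x\in\mathbb R^m$ let $\mathrm{lag}_k(x):=\max_{k'}x_{k'}-x_k$. Write $x\sim_r y$ if
$$
\min(r,\mathrm{lag}_k(x))=\min(r,\mathrm{lag}_k(y))\quad\text{for all }k.
$$

*Step 1. If for every $z\in[0,r]^m$ some coordinate is maximal in both $x+z$ and $y+z$, then $x\sim_r y$.*

Otherwise, up to exchanging $x$ and $y$, there are $k$ and $c$ with $\mathrm{lag}_k(x)<c<\min(r,\mathrm{lag}_k(y))$. Take $z:=ce_k$. Then $k$ is the only maximal coordinate of $x+z$ and is not maximal in $y+z$, a contradiction.

*Step 2. If $r\ge2$, $x\sim_r y$ and $v\in[0,1]^m$, then $x+v\sim_{r-1}y+v$.*

Lags do not change when a constant is added to all coordinates, so assume that $x$ and $y$ both have maximum $0$. Raising all coordinates below $-r$ to $-r$ then turns $x$ and $y$ into the same vector $\tilde x$.

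The vectors $x+v$ and $\tilde x+v$ have non-negative maxima. They differ only in coordinates where both are at most $-(r-1)$. Hence $x+v\sim_{r-1}\tilde x+v$. The same holds for $y$.

*Step 3. Let $X^i:=\theta_1+\dots+\theta_i$ and $Y^i:=\theta'_1+\dots+\theta'_i$. Then $X^i\sim_{n-i}Y^i$ for $0\le i\le n-1$.*

This is clear for $i=0$. For $i\ge1$ the induction hypothesis and Step 2 give $X^i\sim_{n-i}Y^{i-1}+\theta_i$.

Every $z\in[0,n-i]^m$ is a sum of $n-i$ types. Suppose these types are announced after $\theta'_1,\dots,\theta'_i$. The selected project is maximal in $Y^i+z$ by the choice of $f$, and in $Y^{i-1}+\theta_i+z$ by (3). So Step 1 gives $Y^{i-1}+\theta_i\sim_{n-i}Y^i$.

*Step 4. The taxes.*

Call project $k$ *alive* if $\mathrm{lag}_k(X^{n-1})<1$. Project $m$ is alive because $\theta$ is regular. Adding one type changes a lag by at most 1, so an alive project has $\mathrm{lag}_k(X^i)<n-i$ for all $i\le n-1$. By Step 3 it has the same lag in $X^i$ and $Y^i$. Taking differences we get
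$$
\delta'_{il}=\delta_{il}\quad\text{for all }i<n\text{ and all alive rivals }l. \tag{5}
$$

Fix $j$. We may assume that $R_{nj}>0$. Let $l$ attain the maximum that defines $R_{nj}$. Then
$$
X^{n-1}_l-X^{n-1}_m=\delta_{nl}-g_l\ge R_{nj}>0 .
$$
So $l$ is alive, and $m$ is not maximal in $X^{n-1}$.

We claim that for all $k\ne m$
$$
\theta_{nk}-\mathrm{lag}_k(Y^{n-1})<\theta_{nm}-\mathrm{lag}_m(Y^{n-1}).
$$
For alive $k$ we can replace $Y^{n-1}$ by $X^{n-1}$, and the claim follows from regularity. Applying this to a maximal coordinate $k$ of $X^{n-1}$ shows that the right-hand side is positive. If $k$ is not alive, then $\mathrm{lag}_k(Y^{n-1})\ge1$ by Step 3, so the left-hand side is at most 0. This proves the claim.

Thus $m$ is the only maximal coordinate of $Y^{n-1}+\theta_n$, and $f(\theta')=m$ by (3). By (2) player $j$ pays at least $-\sum_{i\ne j}\delta'_{il}$. By (5) and $\delta'_{nl}\le1$ this is at least $R_{nj}$. $\square$

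So $S_i$ is the least total tax achievable when player $i$ is last, and $S$ is the least expected total tax in a uniformly random order. Consequently
$$
\mathrm{sav}(n,m)=\inf_\theta\Big(1-\frac ST\Big),\qquad \mathrm{sav}^*(n,m)=\inf_\theta\Big(1-\frac{\min_iS_i}{T}\Big),
$$
where $\theta$ ranges over the elements of $\mathcal P_n$ with $T>0$.

## 4 Intersections of random sets

Let $A$ be a random subset of $\{1,\dots,M\}$ and let $A'$ be an independent copy of it. Put
$$
I:=\Pr(A\cap A'\ne\emptyset),\qquad \Delta:=\max_l\Pr(l\in A),
$$
and define
$$
\gamma_m:=\max\frac{\sqrt I}{1+\Delta}.
$$
The maximum is taken over all distributions of $A$. It is attained, by compactness.

A ***projective plane*** of order $q\ge1$ consists of $q^2+q+1$ points and a family of $(q+1)$-element sets of points, called lines, such that every two points lie on exactly one line. There are then as many lines as points, each point lies on $q+1$ lines, and every two lines meet. The plane of order 1 is the triangle, and planes exist for all prime power orders. By (1), a plane with $M$ points has lines of size $\kappa$.

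**Lemma 4.1.** *Let $M\ge3$ and $p:=\kappa/M$. Then $I\le\Delta/p$. If $I=1$ and $\Delta=p$, then a projective plane with $M$ points exists.*

**Proof.** We may assume that $\Delta\le p$. By adding elements to $A$ at random we can make $\Pr(l\in A)=\Delta$ for all $l$, and this does not decrease $I$. Let $\mu:=\mathbb E|A|=M\Delta\le\kappa$ and $Z:=|A\cap A'|$. Then $\mathbb EZ=\mu^2/M$, and we have to show that $I\le\mu/\kappa$.

*Case 1* $\mu\le1$.

Then $I\le\mathbb EZ\le\mu/M\le\mu/\kappa$.

*Case 2* $1<\mu\le\kappa$.

Reading $0/0$ as $0$, we have
$$
\mathbf 1[Z\ge1]\le Z-\frac{Z(Z-1)}{\sqrt{|A||A'|}}. \tag{6}
$$
Indeed, for $Z\ge1$ the difference of the two sides is $(Z-1)\big(1-Z/\sqrt{|A||A'|}\big)\ge0$.

For each ordered pair $l\ne l'$ let $y_{ll'}:=\mathbb E\big[\mathbf 1[l,l'\in A]/\sqrt{|A|}\big]$. By independence and the Cauchy–Schwarz inequality,
$$
\mathbb E\frac{Z(Z-1)}{\sqrt{|A||A'|}}=\sum_{l\ne l'}y_{ll'}^2\ge\frac{\big(\sum_{l\ne l'}y_{ll'}\big)^2}{M(M-1)}. \tag{7}
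$$
The function $\varphi(x):=x^{3/2}-x^{1/2}$ is strictly convex on $[0,\infty)$, so
$$
\sum_{l\ne l'}y_{ll'}=\mathbb E\,\varphi(|A|)\ge\varphi(\mu)>0. \tag{8}
$$
Combining (6), (7) and (8) we obtain
$$
I\le\frac\mu M\,\psi(\mu),\qquad\text{where }\ \psi(x):=x-\frac{(x-1)^2}{M-1}.
$$
Since $M-1=\kappa(\kappa-1)$ and $\kappa\ge2$, we have $\psi'\ge1-2/\kappa\ge0$ on $[1,\kappa]$. Hence $\psi(\mu)\le\psi(\kappa)=M/\kappa$, which gives $I\le\mu/\kappa$.

Suppose now that $I=1$ and $\Delta=p$. Then $\mu=\kappa$, so (7) and (8) are equalities, and (6) is an equality with probability 1. Call the sets of positive probability lines.

Equality in (8) shows that every line has $\kappa$ points. Equality in (7) shows that all $y_{ll'}$ are equal, and hence positive, so every two points lie on a line. Equality in (6) shows that two distinct lines share at most one point. So the lines form a projective plane of order $\kappa-1$. $\square$

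**Theorem 4.2.** *We have $\gamma_2^2=1/4$ and $\gamma_3^2=2/7$. For all $m\ge2$,*
$$
\gamma_m\le1-\sigma_m .
$$
*For $m\ge4$ equality holds if and only if a projective plane with $m-1$ points exists.*

**Proof.** We consider three cases.

*Case 1* $m=2$.

Here $I=\Delta^2$, so $\gamma_2=1/2=1-\sigma_2$.

*Case 2* $m=3$.

As above we may assume that both elements belong to $A$ with probability $\Delta$. Then $I=2\Delta^2-z^2$, where $z:=\Pr(A=\{1,2\})\ge(2\Delta-1)^+$.

If $\Delta\le1/2$, then $I/(1+\Delta)^2\le2/9$. If $\Delta\ge1/2$, then
$$
2(1+\Delta)^2-7I\ge2(1+\Delta)^2-14\Delta^2+7(2\Delta-1)^2=(4\Delta-3)^2\ge0 .
$$
Equality holds throughout for $\Delta=3/4$ and $z=1/2$. So $\gamma_3=\sqrt{2/7}<1-1/\sqrt5=1-\sigma_3$.

*Case 3* $m\ge4$.

With $p=\kappa/M$ we have $1-\sigma_m=1/(1+p)$. The function $\sqrt x/(1+x)$ is strictly increasing on $[0,1]$. So for $\Delta<p$ Lemma 4.1 gives
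$$
\frac{\sqrt I}{1+\Delta}\le\frac{\sqrt{\Delta/p}}{1+\Delta}<\frac1{1+p}.
$$
For $\Delta\ge p$ we have $\sqrt I/(1+\Delta)\le1/(1+p)$, with equality only if $I=1$ and $\Delta=p$. Since the maximum defining $\gamma_m$ is attained, Lemma 4.1 shows that $\gamma_m=1/(1+p)$ requires a plane. Conversely, a uniformly random line of a plane has $I=1$ and $\Delta=p$. $\square$

## 5 Taxes in a random order

We first bound the expected tax in absolute terms.

**Theorem 5.1.** *For all $\theta\in\mathcal P_n$,*
$$
S\le\gamma_m^2\,n\qquad\text{and}\qquad\sum_{i\ne j}R_{ij}\le\gamma_m^2\,n(n-1),
$$
*where the sum is over ordered pairs.*

**Proof.** The first claim states that $\sum_{i,j}R_{ij}\le\gamma_m^2n^2$. By (4) the diagonal terms contribute at least a fraction $1/n$ of this sum, so the second claim follows from the first.

*Case 1* All values are 0 or 1.

Call player $i$ a supporter if $\theta_{im}=1$, and let $N$ be the number of supporters. For each supporter let
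$$
A_i:=\{l\mid g_l=0\text{ and }\delta_{il}=1\}.
$$
The margins are non-negative integers. So $R_{ij}=1$ if $i$ and $j$ are supporters with $A_i\cap A_j\ne\emptyset$, and $R_{ij}=0$ otherwise. This also holds for $i=j$. In particular we may assume that $N>0$.

If $g_l=0$, then as many players have $\delta_{il}=1$ as have $\delta_{il}=-1$, and the latter are not supporters. So each rival belongs to at most $n-N$ of the sets $A_i$. Let $A$ be the set of a uniformly random supporter. Then $1+\Delta\le n/N$, and
$$
\sum_{i,j}R_{ij}=N^2I\le N^2\gamma_m^2(1+\Delta)^2\le\gamma_m^2n^2 .
$$

*Case 2* The values are arbitrary.

Let $X^i:=\theta_1+\dots+\theta_i$, let $U$ be uniform on $[0,1)$, and define
$$
\hat\theta_{ik}:=\lfloor X^i_k+U\rfloor-\lfloor X^{i-1}_k+U\rfloor .
$$
Then $\hat\theta_{ik}\in\{0,1\}$ and $\mathbb E\hat\theta=\theta$. The total value of project $k$ under $\hat\theta$ is $\lfloor X^n_k+U\rfloor$, so $\hat\theta\in\mathcal P_n$. By convexity and Case 1, $S(\theta)\le\mathbb E\,S(\hat\theta)\le\gamma_m^2n$. $\square$

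This rounding does not bound the ratio $S/T$, because it can increase $T$ as well. Moreover, the margins and the taxes may have very different sizes. We handle this by adding a player who cancels the small margins, and by viewing the ratio as a Rayleigh quotient.

**Theorem 5.2.** *For all $\theta\in\mathcal P_n$,*
$$
S\le\Big(\gamma_m+\frac1n\Big)T .
$$
*In particular, $\mathrm{sav}(n,m)\ge1-\gamma_m-1/n\ge\sigma_m-1/n$.*

**Proof.** Add a player $n+1$ with value $0$ for project $m$ and value $\min(g_l,1)$ for each rival $l$. The new joint type belongs to $\mathcal P_{n+1}$, and in it every rival with $g_l\le1$ has margin $0$. Denote its quantities $R_{ij}$ by $\bar R_{ij}$.

We claim that for distinct $i,j\le n$
$$
R_{ij}^2\le T_i\,T_j\,\bar R_{ij}. \tag{9}
$$
Assume that $R_{ij}>0$ and let $l$ attain the maximum that defines it. Put $a:=1-\delta_{il}$, $b:=1-\delta_{jl}$ and $w:=1-g_l$. Then $a,b\ge0$ and $R_{ij}=w-a-b$, so $0<w\le1$. Hence
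$$
T_iT_j\ge(w-a)(w-b)\ge wR_{ij}\qquad\text{and}\qquad \bar R_{ij}\ge1-a-b\ge\frac{R_{ij}}{w}.
$$
Multiplying these inequalities gives (9).

Let $G$ be the symmetric $n\times n$ matrix with zero diagonal and $G_{ij}:=\sqrt{\bar R_{ij}}$ for $i\ne j$. Let $\lambda$ be its largest eigenvalue. The other $n-1$ eigenvalues sum to $-\lambda$, so the sum of their squares is at least $\lambda^2/(n-1)$. By Theorem 5.1 for $n+1$ players,
$$
\frac n{n-1}\lambda^2\le\sum_{i,j}G_{ij}^2\le\gamma_m^2(n+1)n .
$$
So $\lambda^2\le\gamma_m^2(n^2-1)$ and therefore $\lambda\le\gamma_mn$.

The vector $(\sqrt{T_1},\dots,\sqrt{T_n})$ has squared length $T$. So by (9)
$$
nS=T+\sum_{i\ne j}R_{ij}\le T+\sum_{i,j}G_{ij}\sqrt{T_iT_j}\le(1+\lambda)T\le(1+\gamma_mn)T .
$$
The last statement of the theorem now follows from Theorem 4.2. $\square$

The term $1/n$ accounts for the tax of the last player, which no dominant strategy can reduce. When there are few players the following bound is better.

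**Theorem 5.3.** *Let $n\ge3$. For all $\theta\in\mathcal P_n$ and every player $j$ we have $\frac1n\sum_iR_{ij}\le(1-\frac2n)T_j$. In particular, $\mathrm{sav}(n,m)\ge2/n$.*

**Proof.** Since $R_{jj}=T_j$, it suffices to show that $\sum_{i:\,i\ne j}R_{ij}\le(n-3)T_j$. Let $b_i:=1-\theta_{im}$ and $B:=\sum_{i\ne j}b_i$. Then $-b_i\le\delta_{il}\le1-b_i$.

Let $i\ne j$. The number $\delta_{il}+\delta_{jl}-g_l-1$ is at most $T_j-b_i$. It equals $-\sum_{i'\ne i,j}\delta_{i'l}-1$, so it is also at most $B-b_i-1$. Hence
$$
R_{ij}\le(z-b_i)^+,\qquad\text{where }z:=\min(T_j,B-1).
$$
If $z\le0$ we are done. Otherwise $0<z\le1$ and $B\ge1+z$.

We claim that $\sum_{i\ne j}\min(b_i,z)\ge2z$. This is clear if two of these $b_i$ are at least $z$. If exactly one is, then it is at most 1, so the others sum to at least $z$. If none is, the sum equals $B\ge2z$. Consequently
$$
\sum_{i:\,i\ne j}(z-b_i)^+=(n-1)z-\sum_{i:\,i\ne j}\min(b_i,z)\le(n-3)z\le(n-3)T_j .\qquad\square
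$$

## 6 Example: supporters and opponents

Let $A_1,\dots,A_N$ be sets of rivals, and let $d_l$ be the number of these sets that contain $l$. Let $K\ge1$ be an integer with $K\ge d_l$ for all $l$. Consider the following $n=N+K$ players.

* For $i\le N$, player $i$ is a *supporter*. He has value 0 for the projects in $A_i$ and value 1 for all other projects, including $m$.
* The other $K$ players are *opponents*. Each has value 0 for project $m$ and value $d_l/K$ for each rival $l$.

All margins are 0, so this joint type belongs to $\mathcal P_n$. From the definitions,
$$
T=|\{i\le N\mid A_i\ne\emptyset\}|,\qquad nS=|\{(i,j)\mid i,j\le N,\ A_i\cap A_j\ne\emptyset\}|. \tag{10}
$$

**Theorem 6.1.** *For every $m\ge2$, the supremum of $S/n$ over the regular joint types of $n$ players is at most $\gamma_m^2$ and tends to $\gamma_m^2$ as $n\to\infty$.*

**Proof.** The upper bound is Theorem 5.1. Let $A$ be a random set that attains $\gamma_m$. Then $\Delta>0$. For each set $C$ of rivals take $\lfloor n\Pr(A=C)/(1+\Delta)\rfloor$ supporters with $A_i=C$, and let the remaining players be opponents.

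Then $K\ge n\Delta/(1+\Delta)\ge d_l$ for all $l$, and $K\ge1$, as required. By (10), $S/n\to I/(1+\Delta)^2=\gamma_m^2$. The claim follows because the regular joint types are dense in $\mathcal P_n$. $\square$

**Theorem 6.2.** *Let $m\ge4$.*

*(i) If a projective plane with $m-1$ points exists, then $\lim_{n\to\infty}\mathrm{sav}(n,m)=\sigma_m$.*

*(ii) Otherwise $\liminf_{n\to\infty}\mathrm{sav}(n,m)>\sigma_m$.*

**Proof.** By Theorem 5.2 the lower limit is at least $1-\gamma_m$. Together with Theorem 4.2 this gives (ii) and the lower bound in (i).

For the upper bound in (i), use the joint types of the previous proof with $A$ a uniformly random line. Every two lines meet, so (10) gives $T=N$ and $S=N^2/n$. Hence $S/T=N/n\to1/(1+\kappa/M)=1-\sigma_m$. $\square$

The same argument with $A=\{1\}$ gives $\lim_{n\to\infty}\mathrm{sav}(n,2)=1/2$.

**Example 6.3.** Let $m=8$ and identify the seven rivals with the points of the Fano plane. Take one supporter for each of the seven lines, and three opponents. To make the joint type regular, let one opponent have a small value $\varepsilon>0$ for project 8.

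Under truth-telling each supporter pays $1-\varepsilon$. If an opponent is last, all taxes vanish. If a supporter is last, no tax can be reduced. So exactly $3/10=\sigma_8$ of the tax is saved in expectation. $\square$

Table 2 lists some values. The strict inequalities hold because there is no plane of order 6 (Bruck and Ryser, 1949) or of order 10 (Lam, Thiel and Swiercz, 1989). For $m=158$, the savings tend to $13/170$ if and only if there is a plane of order 12.

| $m$ | expected tax per player | fraction of the tax saved |
|---|---|---|
| 2 | $1/4$ | $1/2$ |
| 3 | $2/7$ | $\ge1-\sqrt{2/7}$ |
| 4 | $9/25$ | $2/5$ |
| 8 | $49/100$ | $3/10$ |
| 14 | $169/289$ | $4/17$ |
| 44 | $<(43/50)^2$ | $>7/50$ |
| 112 | $<(111/122)^2$ | $>11/122$ |

*Table 2: Worst cases in a random order as $n\to\infty$.*

## 7 Example: no good order

In the previous section the taxes could be avoided by letting an opponent move last. With two projects a suitable last player always exists, by the argument that Apt and Estévez-Fernández (2009, Theorem 3) use for a single project. Namely, some player has $\delta_{i1}\le g_1/n\le g_1$. Then $T_i=0$, and $S_i=0$ by (4).

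Table 1 shows that this fails for three projects. We now show that with many projects even the best order saves little. The idea is to spread the opposition to project $m$ evenly over all players.

Let $A_1,\dots,A_n$ be sets of rivals, every two of which intersect. Suppose that rival $l$ belongs to $d_l$ of them and that $d:=\max_ld_l<n/2$. Define
$$
\theta_{im}:=\frac{n-d}{n},\qquad
\theta_{il}:=\begin{cases}0&\text{if }l\in A_i,\\[1mm] \dfrac{n-d}{n-d_l}&\text{otherwise.}\end{cases}
$$

**Lemma 7.1.** *This joint type belongs to $\mathcal P_n$, and for every player $i$*
$$
1-\frac{S_i}{T}=\Big(1-\frac1n\Big)\frac d{n-d}.
$$

**Proof.** All values lie in $[0,1]$, and every project has total value $n-d$. So all margins are 0.

Let $a:=(n-d)/n>1/2$. Then $\delta_{il}=a$ for $l\in A_i$, and $\delta_{il}\le0$ otherwise. Since the sets intersect pairwise, $T_j=a$ for all $j$ and $R_{ij}=2a-1$ for all $i\ne j$. Hence $T=na$ and $T-S_i=(n-1)(1-a)$. $\square$

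**Theorem 7.2.**

*(i) For all $n\ge3$ and $m\ge2$,*
$$
\frac13\Big(\frac1n+\frac1{\sqrt m}\Big)\le \mathrm{sav}(n,m)\le \mathrm{sav}^*(n,m)\le 4\Big(\frac1n+\frac1{\sqrt m}\Big).
$$

*(ii) If $q$ is a prime power with $q^2+q+1\le m-1$, then*
$$
\sigma_m\le\liminf_{n\to\infty}\mathrm{sav}(n,m)\le\limsup_{n\to\infty}\mathrm{sav}^*(n,m)\le\frac{q+1}{q^2}.
$$
*For the largest such $q$, both outer terms are $(1+o(1))/\sqrt m$ as $m\to\infty$.*

**Proof.** We have $\mathrm{sav}\le\mathrm{sav}^*$ because $\min_iS_i\le S$.

(i) Let $u:=1/n+1/\sqrt m$. Averaging the bounds of Theorems 5.2 and 5.3 gives $\mathrm{sav}(n,m)\ge\frac12(\sigma_m+1/n)$. Moreover,
$$
\sigma_m^{-2}=(\kappa+1/\kappa)^2\le\kappa^2+3\le2(\kappa^2-\kappa+2)=2m .
$$
So $\mathrm{sav}(n,m)\ge u/(2\sqrt2)\ge u/3$.

For the upper bound we may assume that $4u<1$. Let $r:=\lceil\sqrt m\,\rceil\ge2$. Then $\binom r2\le(r-1)^2\le m-1$. Split the players into $r$ groups of size at most $\lceil n/r\rceil$, some possibly empty, and assign a separate rival to each pair of groups. Let $A_i$ consist of the rivals assigned to the pairs that contain the group of player $i$.

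These sets intersect pairwise, and $d\le2\lceil n/r\rceil\le2nu<n/2$. By Lemma 7.1,
$$
\mathrm{sav}^*(n,m)\le\frac d{n-d}\le\frac{2d}n\le4u .
$$

(ii) The first inequality follows from Theorem 5.2. For the last one, identify $q^2+q+1$ of the rivals with the points of a plane of order $q$. Let the sets $A_i$ be its lines, each used as equally often as possible. Then
$$
\frac dn\to\frac{q+1}{q^2+q+1}<\frac12\qquad\text{and}\qquad\frac d{n-d}\to\frac{q+1}{q^2},
$$
so Lemma 7.1 applies for large $n$ and gives the bound. Finally, by the prime number theorem the largest admissible $q$ is $(1+o(1))\sqrt m$. $\square$

So with many players and many projects, a planner who knows all the types and chooses the order has, to first order, the same worst-case savings as a random order.

## References

K. R. Apt and A. Estévez-Fernández (2007). Sequential mechanism design. arXiv:0705.2170.

K. R. Apt and A. Estévez-Fernández (2009). Sequential pivotal mechanisms for public project problems. In *Proceedings of SAGT 2009*, Springer, pp. 85–96. arXiv:0810.1383.

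K. R. Apt and V. Markakis (2008). Optimal strategies in sequential bidding. arXiv:0810.3182.

R. H. Bruck and H. J. Ryser (1949). The nonexistence of certain finite projective planes. *Canadian Journal of Mathematics* 1, pp. 88–93.

R. Cavallo (2006). Optimal decision-making with minimal waste: Strategyproof redistribution of VCG payments. In *Proceedings of AAMAS 2006*, pp. 882–889.

P. Frankl and Z. Füredi (1986). Finite projective spaces and intersecting hypergraphs. *Combinatorica* 6, pp. 335–354.

Z. Füredi (1981). Maximum degree and fractional matchings in uniform hypergraphs. *Combinatorica* 1, pp. 155–162.

Z. Füredi (1988). Matchings and covers in hypergraphs. *Graphs and Combinatorics* 4, pp. 115–206.

M. Guo (2026). Asymptotically optimal public project redistribution without bounded precision: A complex-analytic proof. arXiv:2610.10995.

M. Guo, E. Markakis, K. R. Apt and V. Conitzer (2013). Undominated Groves mechanisms. *Journal of Artificial Intelligence Research* 46. arXiv:1203.1809.

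C. W. H. Lam, L. Thiel and S. Swiercz (1989). The non-existence of finite projective planes of order 10. *Canadian Journal of Mathematics* 41, pp. 1117–1123.

W. G. Madow (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20, pp. 333–354.

I. Reiman (1958). Über ein Problem von K. Zarankiewicz. *Acta Mathematica Academiae Scientiarum Hungaricae* 9, pp. 269–273.

H. S. Wilf (1967). The eigenvalues of a graph and its chromatic number. *Journal of the London Mathematical Society* 42, pp. 330–332.
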